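# Fritz John Points and the Least Number of Nonconvex Directions of a Compact Program under Linear Independence and Strict Complementarity

Claude

*Autonomous unpublished manuscript*

## PURPOSE AND SCOPE

The Fritz John conditions, in the form which Mangasarian and Fromovitz [1] gave them for equalities and inequalities, hold at every solution of a smooth program. They usually hold at other feasible points too. Mangasarian and Fromovitz asked which points these are, and they named the lack of convexity as the reason why such a criterion cannot be trusted to be sufficient. Now a change of variables carries Fritz John points to Fritz John points, but it does not preserve convexity. How much of the nonconvexity of a program belongs to the problem, and how much to the variables in which it is written?

We answer this question exactly for $C^\infty$ programs with a compact feasible set, assuming that at each Fritz John point the active gradients are linearly independent and the active inequalities have positive multipliers. At each such point, count the nonpositive eigenvalues of the Hessian of the Lagrangian along the active constraints. Let $q$ be the largest count. We prove that one global change of variables, together with positive factors on the inequality constraints, makes the program convex in all but $q$ directions. This means that at every feasible point the objective and all the inequality constraints have positive definite Hessians on a common subspace of codimension $q$. The subspace may vary with the point. Hessians and codimensions are taken along the equality constraints, which are left unchanged. No number smaller than $q$ can be achieved.

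For these programs, then, all the nonconvexity that cannot be transformed away is visible at the Fritz John points. We do not assume that these points are nondegenerate, isolated, or arranged in manifolds. The theorem is one of existence, and it gives no bound on the conditioning of the change of variables.

## 1. Introduction

The problem to be studied is

$$\text{minimize } \theta(x)\quad\text{subject to}\quad g_i(x)\leqslant 0,\ i\in M,\qquad h_j(x)=0,\ j\in K, \tag{1.1}$$

where $M=\{1,\dots,m\}$, $K=\{1,\dots,k\}$ and $d=n-k\geqslant1$. Throughout, the functions are of class $C^\infty$ on $E^n$, and the feasible set $S$ is nonempty and compact. Put $I(x)=\{i\mid g_i(x)=0\}$. A point $x\in S$ is a *Fritz John point* [1, 2] if there are $u=(u_0,\dots,u_m)$ and $v$ with

$$u_0\nabla\theta(x)+\sum_{i\in M}u_i\nabla g_i(x)+\sum_{j\in K}v_j\nabla h_j(x)=0, \tag{1.2}$$

$$u\geqslant0,\qquad u_i=0\ \text{ for } i\in M\setminus I(x),\qquad (u,v)\neq0. \tag{1.3}$$

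These points form a compact set $F$, which contains every solution.

THE REGULARITY ASSUMPTION. *At every $x\in F$ the gradients $\nabla g_i(x)$, $i\in I(x)$, and $\nabla h_j(x)$, $j\in K$, are linearly independent. The multipliers, which are then unique when $u_0=1$, satisfy $u_i>0$ for $i\in I(x)$.*

Nothing is assumed at the other feasible points, where the constraint qualification of [1] holds automatically. For $x\in F$, let $T(x)$ be the subspace orthogonal to the gradients just listed. Define $\nu(x)$ to be the number of nonpositive eigenvalues of the restriction to $T(x)$ of

$$\nabla^2\theta(x)+\sum u_i\nabla^2g_i(x)+\sum v_j\nabla^2h_j(x). \tag{1.4}$$

A feasible point where the $\nabla h_j$ are dependent would belong to $F$. Hence $S$ lies in the $d$-dimensional manifold $N$ on which $h=0$ and the $\nabla h_j$ are independent. The *reduced Hessian* of a function $f$ at $x\in N$ is the restriction of $\nabla^2f+\sum v_j\nabla^2h_j$ to the tangent space $T_xN$, where $v$ is chosen to make $\nabla f+\sum v_j\nabla h_j$ tangent to $N$. It is the Hessian of $f|_N$ in the induced Riemannian metric $G_0$. If there are no equalities it is simply $\nabla^2f$.

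We say that (1.1) is *convex in all but $q$ directions* if, for each $x\in S$, the reduced Hessians of $\theta,g_1,\dots,g_m$ are positive definite on a common subspace of codimension $q$ in $T_xN$. A *change of variables* consists of a smooth diffeomorphism $\Phi$ of $E^n$ with $h\circ\Phi=h$, and smooth positive functions $w_i$. It replaces $\theta$ by $\theta\circ\Phi$ and $g_i$ by $(w_ig_i)\circ\Phi$.

Convexification by substitution is an old idea [3]. It underlies the theory of invex functions [4, 5], and there are algorithms which take the existence of the substitution as a hypothesis [6]. The closest global existence theorems that we know in optimization concern one function whose critical points are all minima [7, 8]. In particular, Boumal, Criscitiello and Rebjock [8] transform a smooth Polyak–Łojasiewicz function on $E^n$ into a convex quadratic when its solution set is diffeomorphic to a Euclidean space. Local normal forms at nondegenerate Kuhn–Tucker points are given in [9].

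The methods closest to ours come from geometry. Functions whose $q+1$ smallest Hessian eigenvalues have a positive sum are studied by Harvey and Lawson [10]. Lawson and Michelsohn [11] and Sha [12] showed that handles of small dimension can be attached to a domain while its boundary keeps a curvature condition of this kind. Their bending construction, related to that of Gromov and Lawson [13], is the model for Step 4 of our Appendix. In the complex analogue, Cieliebak and Eliashberg [14] realize Morse functions of small index as plurisubharmonic functions. These constructions proceed one handle at a time. In our problem the objective and all the constraints are prescribed, and $F$ may be too degenerate to provide any handles. Step 2 of the Appendix supplies a substitute for them.

Given a Riemannian metric $G$ on $N$, we write $D^2f$ for the Hessian of $f$ and $\lambda_1\leqslant\dots\leqslant\lambda_d$ for the eigenvalues of a quadratic form. The square of a covector is a quadratic form, and inequalities between forms are meant on all vectors. A dot denotes the derivative with respect to a real variable, and $t_+=\max(t,0)$. We put $S_c=\{x\in S\mid\theta(x)\leqslant c\}$.

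A vector $\xi\in T_xN$ at $x\in S$ is *ascending* if $d\theta(\xi)>0$ and $dg_i(\xi)>0$ for all $i\in I(x)$. It is *weakly ascending* if these inequalities hold with $\geqslant$. We shall repeatedly use the following case of Motzkin's transposition theorem [1].

THE ALTERNATIVE. *There is an ascending vector at $x\in S$ if and only if $x\notin F$.*

Section 2 contains the main theorem. Section 3 treats special cases and shows that linear independence cannot be replaced by the constraint qualification of [1].

## 2. Convexification in the Presence of Equalities and Inequalities

Fix an integer $q$ with $0\leqslant q<d$ and a number $\varepsilon>0$. For a quadratic form $Q$ put

$$\mu(Q)=\lambda_1+\frac{\varepsilon}{q+1}(\lambda_1+\dots+\lambda_{q+1}). \tag{2.1}$$

Both terms are minima of linear functions of $Q$. Thus $\mu$ is continuous, positively homogeneous and nondecreasing, and

$$\mu(Q_1+Q_2)\geqslant\mu(Q_1)+\mu(Q_2). \tag{2.2}$$

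We also have

$$\text{for } Q\geqslant0:\quad \mu(Q)>0\iff\dim\ker Q\leqslant q, \tag{2.3}$$

$$\mu(Q)>0\ \Longrightarrow\ \lambda_{q+1}>0\ \text{ and }\ \lambda_1>-\varepsilon\lambda_{q+1}. \tag{2.4}$$

Call a metric $G$ *good* at $x\in S$ if, at $x$,

$$\mu(D^2\theta)>0,\qquad \mu(D^2g_i+A\,dg_i^2)>0\quad\text{for } i\in I(x)\text{ and some }A. \tag{2.5}$$

The points where $G$ is good form a relatively open subset of $S$, and on a compact part of it one $A>0$ suffices. Multiplying $g_i$ by a positive function $w$ does not affect (2.5). Indeed, $D^2(wg_i)=wD^2g_i+2\,dw\,dg_i$ where $g_i=0$, and the last term is bounded below by an arbitrarily small multiple of $-G$ plus a multiple of $-dg_i^2$. In particular we may replace $g_i$ by $e^{Ag_i}-1$, and then omit the term $A\,dg_i^2$.

Call $G$ *attainable* if $G=\Phi_*G_0$, where $\Phi$ is a diffeomorphism of $N$ joined to the identity by a compactly supported smooth isotopy. If $G$ is attainable and $\Phi$ is such a diffeomorphism, then $\Phi_*G$ is attainable. The eigenvalues of the $\Phi_*G$-Hessian of $f$ at $\Phi(y)$ are those of the $G$-Hessian of $f\circ\Phi$ at $y$. We may therefore keep the functions fixed and move the metric.

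Everything rests on the following lemma, which is proved in the Appendix.

LEMMA 1. *Let the regularity assumption hold, and let $\nu\leqslant q$ on $F$. For every real $c_*$ there is a $\Delta>0$ with the following property. If $c_0\in(c_*-\Delta,c_*)$ is not in $\theta(F)$, and some attainable metric is good on $S_{c_0}$, then some attainable metric is good on $S_{c_*+\Delta}$.*

LEMMA 2. *Under the hypotheses of Lemma 1 there are an attainable metric and smooth positive functions $w_i$ on $E^n$ such that, at every point of $S$,*

$$\mu(D^2\theta)>0,\qquad \mu\big(D^2(w_ig_i)\big)>0,\quad i\in M. \tag{2.6}$$

PROOF. Let $c_*$ be the supremum of the numbers $c$ for which some attainable metric is good on $S_c$. All $c<\min_S\theta$ qualify. Each point of $F$ is a critical point of $\theta$ on one of the finitely many manifolds defined by independent active constraints. By Sard's theorem, $\theta(F)$ has measure zero. If $c_*$ were finite, we could therefore choose $c_0$ as in Lemma 1 and obtain a contradiction. So some attainable metric is good on all of $S$.

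Fix $i$. After replacing $g_i$ by $e^{Ag_i}-1$, we can choose $\eta>0$ so that $\mu(D^2g_i)>0$ at the points of $S$ where $g_i\geqslant-3\eta$. Choose $\eta_1>0$ so small that the function $f=-2\eta+\eta_1\theta$ lies between $-5\eta/2$ and $-3\eta/2$ near $S$. Let $\chi$ be smooth, even and convex, with $\chi(t)=|t|$ for $|t|\geqslant\eta/2$. Form the regularized maximum

$$\hat g=\tfrac12\big(g_i+f+\chi(g_i-f)\big).$$

Near $S$ we have $\hat g=g_i$ where $g_i>-\eta$, and $\hat g<0$ where $g_i\leqslant-\eta$. Hence $\hat g=w_ig_i$ near $S$, with $w_i$ smooth and positive. We extend $w_i$ positively to $E^n$.

The form $D^2\hat g$ dominates a convex combination of $D^2g_i$ and $\eta_1D^2\theta$, and it equals $\eta_1D^2\theta$ where $g_i<-3\eta$. Now (2.6) follows from (2.2). Q.E.D.

We can now prove the main result.

THE CONVEXIFICATION THEOREM. *Let (1.1) have $C^\infty$ data and a nonempty compact feasible set, and let the regularity assumption hold. For $0\leqslant q<d$ the following are equivalent.*

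(a) *$\nu(x)\leqslant q$ at every Fritz John point $x$.*

(b) *For every $\varepsilon>0$ there is a change of variables after which, at every feasible point and for every nonzero $u\geqslant0$, the reduced Hessian of $u_0\theta+\sum u_ig_i$ satisfies*

$$\lambda_{q+1}>0,\qquad\lambda_1>-\varepsilon\lambda_{q+1}.$$

(c) *There is a change of variables after which the program is convex in all but $q$ directions.*

(d) *For some Riemannian metric on $N$ and some smooth positive $w_i$, the Hessians of $\theta,w_1g_1,\dots,w_mg_m$ at each point of $S$ are positive definite on a common subspace of codimension $q$.*

PROOF. (a) implies (b). Let $\Phi_*G_0$ be the metric of Lemma 2. The isotopy leading to $\Phi$ is generated by a time-dependent vector field on $N$ with compact support. Near this support, $h$ and a smooth retraction onto $N$ give product coordinates in $E^n$. Extend the field with zero $h$-component, and multiply it by a cutoff function of $h$. Its flow extends $\Phi$ to a diffeomorphism of $E^n$ with $h\circ\Phi=h$. Then (b) follows from (2.6), (2.2) and (2.4).

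(b) implies (c). Any $m+1$ subspaces of dimension $q$ in $E^d$ have a common complement. By compactness of the Grassmannian there is a $\sigma>0$, depending only on $m$, $q$ and $d$, such that this complement $W$ can be chosen with all its unit vectors at distance at least $\sigma$ from each of the subspaces. Apply (b) with $\varepsilon<\sigma^2$. For each of the $m+1$ reduced Hessians $Q$, take the span of its first $q$ eigenvectors. Every unit $\xi\in W$ then satisfies $Q(\xi)\geqslant(\sigma^2-\varepsilon)\lambda_{q+1}>0$.

(c) implies (d). Use the metric $\Phi_*G_0$.

(d) implies (a). Let $x\in F$ have multipliers $u_i$, with $u_0=1$. The function $\theta+\sum (u_i/w_i(x))\,w_ig_i$ has zero differential on $N$ at $x$, so its Hessian there does not depend on the metric. It equals $\theta$ on the manifold of the active constraints, so this Hessian agrees with (1.4) on $T(x)$. By (d) it is positive definite on a subspace of codimension at most $q$ in $T(x)$. Q.E.D.

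Every program is trivially convex in all but $d$ directions, and so we obtain the following formula.

COROLLARY. *Under the hypotheses of the theorem, the least $q$ for which a change of variables makes (1.1) convex in all but $q$ directions is*

$$\max_{x\in F}\ \nu(x).$$

*Allowing an arbitrary Riemannian metric on $N$ does not lower this number.*

## 3. Special Cases and the Constraint Qualification

Suppose that $c\notin\theta(F)$. Appending the constraint $\theta-c\leqslant0$ creates no new Fritz John points, since its multiplier can be added to $u_0$. The theorem therefore applies to any nonempty compact $S_c$ whose Fritz John points are regular, even if $S$ is unbounded. Taking $\varepsilon<1/(q+1)$ in (b) gives a statement about one function, in which nothing is assumed about the structure of the critical set.

THE UNCONSTRAINED CASE. *Let $f\in C^\infty(E^n)$, let $c$ be a regular value with $\{f\leqslant c\}$ nonempty and compact, and let $0\leqslant q<n$. The following are equivalent.*

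(i) *At each critical point in $\{f\leqslant c\}$, the Hessian of $f$ has at most $q$ nonpositive eigenvalues.*

(ii) *For some diffeomorphism $\Phi$ of $E^n$, the $q+1$ smallest eigenvalues of $\nabla^2(f\circ\Phi)$ have a positive sum throughout $\{f\circ\Phi\leqslant c\}$.*

Here (ii) implies (i) because the inertia of the Hessian at a critical point is invariant. For $q=n-1$, the statement is that $f$ can be made strictly subharmonic exactly when its Hessian has a positive eigenvalue at each of these critical points.

At the other extreme, let $q=0$ in the theorem, let $K$ be empty, and let $S$ be connected. The feasible set obtained in (c) is then compact, connected and locally convex. It is convex by the Tietze–Nakajima theorem [15], and the new program is an ordinary convex program on it.

For an example with equalities, minimize $x'Ax$ subject to $x'x=1$ and $x'Ax\leqslant c$. Here $A$ is symmetric, $c$ is not an eigenvalue, and $j\geqslant1$ eigenvalues, counted with multiplicity, lie below $c$. The Fritz John points are the corresponding unit eigenvectors, and they may fill whole spheres. The corollary gives exactly $j-1$ as the least number of nonconvex directions.

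Linear independence cannot be weakened to the constraint qualification of [1]. In $E^4$, let $\theta=x_4$, $g_5=x_4-1$, and

$$g_{1,2}=-x_4+x_3+\tfrac45(x_1^2+x_2^2)\pm(x_1^2-x_2^2),$$

$$g_{3,4}=-x_4-x_3+\tfrac45(x_1^2+x_2^2)\pm2x_1x_2.$$

The feasible set is compact, and $x_4>0$ on it except at the origin. The vector $(x_1,x_2,2x_3,x_4)$ is ascending wherever $x_4>0$, so $F=\{0\}$. The constraint qualification holds at the origin, and the multipliers there are given by $u_1+u_2=u_3+u_4=\frac12$. Since $\frac45>1/\sqrt2$, the form (1.4) is positive definite on $T(0)$ for every one of them.

Suppose that a change of variables made all the Hessians positive definite. After an affine substitution we may take $\Phi(0)=0$ and $d\Phi(0)=I$. Put $\gamma=(\partial_1^2+\partial_2^2)\Phi_4(0)$. The Hessian of $\theta\circ\Phi$ gives $\gamma>0$. The second derivatives at $0$ of $g_1\circ\Phi,\dots,g_4\circ\Phi$ along the respective directions $e_2$, $e_1$, $(e_1-e_2)/\sqrt2$, $(e_1+e_2)/\sqrt2$ must be positive, since the factors $w_i$ do not affect their signs. But their sum is $-\frac85-2\gamma<0$.

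We have not determined the correct formula when strict complementarity fails.

## Appendix

PROOF OF LEMMA 1. There are four steps. Step 1 spreads a good metric from a suitably curved region over a whole sublevel set. Step 2 encloses the Fritz John points near the level $c_*$ in a compact set $D$ which lies locally in manifolds of dimension at most $q$. Step 3 makes the metric good on $D$. Step 4 surrounds $S_{c_0}\cup D$ by a region to which Step 1 applies.

### Step 1. Stretching along a flow

LEMMA A. *Let $G$ be attainable, let $\rho\in C^2(N)$, and put $\Gamma=\{x\in S_c\mid\rho(x)=0\}$. Suppose that*

(A1) *$G$ is good at the points of $S_c$ where $\rho\leqslant0$;*

(A2) *$\rho<0$ on $F\cap S_c$;*

(A3) *at each point of $\Gamma$ there is a weakly ascending $\xi$ with $d\rho(\xi)>0$, and $\mu(D^2\rho+A\,d\rho^2)>0$ for some $A$.*

*Then some attainable metric is good on $S_c$.*

PROOF. By (A2) and the alternative, we may make $\xi$ ascending by adding a small ascending vector. The hypotheses are then stable under $C^2$-small changes of $\rho$, so we take $\rho$ smooth. Passing to $e^{A\rho}-1$ and $e^{Ag_i}-1$, we may assume that

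$$\mu(D^2\rho)>0\ \text{ on }\Gamma,\qquad \mu(D^2g_i)>0\ \text{ on }\Gamma\cap\{g_i=0\}. \tag{1}$$

Let $R=\{x\in S_c\mid\rho\geqslant0\}$. Each point of $R$ has a neighborhood carrying a smooth vector field $Y$ with three properties throughout that neighborhood:

- $Y\theta>0$;
- for each $i$, either $g_i<0$ or $Yg_i>0$;
- either $\rho$ exceeds a positive constant or $Y\rho>0$.

Combine finitely many of these fields with nonnegative cutoff functions whose sum is positive on $R$. We obtain a compactly supported field $X$ and numbers $\alpha,\delta_0>0$ such that, on all of $N$,

$$X\theta\geqslant0,\qquad Xg_i\geqslant0\ \text{ where }g_i\geqslant0,\qquad X\rho\geqslant0\ \text{ where }\rho\leqslant\delta_0, \tag{2}$$

while $X\theta\geqslant\alpha$ on $R$ and $Xg_i\geqslant\alpha$ on $R\cap\{g_i=0\}$. Decreasing $\alpha$ and $\delta_0$, we also have $\mu(D^2\rho)\geqslant\alpha$ on $R\cap\{\rho\leqslant\delta_0\}$.

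Let $\varphi_t$ be the flow of $X$. By (2), the sets $S_c$ and $\{\rho\leqslant0\}$ are invariant in backward time. Since $X\theta\geqslant\alpha$ on $R$, there is a $T>0$ with

$$\varphi_{-t}(S_c)\subset\{\rho\leqslant0\}\qquad\text{for }t\geqslant T. \tag{3}$$

Let $\chi(r)=0$ for $r\leqslant0$. For $r>0$ let $\chi(r)$ be the multiple of $\int_0^re^{w-1/w}dw$ for which $\chi(1)=1$. Then $\ddot\chi\geqslant\dot\chi\geqslant0$. For a large $B$ and a number $\delta<\min(\delta_0,1/B)$, both chosen below, put

$$\tau(r)=-B^{-1}\log\big(1-\chi(r/\delta)\big).$$

This function reaches the value $T$ at some $\delta_1<\delta$, and differentiation gives

$$\ddot\tau\geqslant B(\dot\tau+\dot\tau^2),\qquad\dot\tau\geqslant\tau/\delta\qquad\text{on }[0,\delta_1]. \tag{4}$$

Modify $\tau$ beyond $\delta_1$ so that it is smooth, nondecreasing, and constant on $[\delta,\infty)$. Define

$$\Phi(y)=\varphi_{\tau(\rho(y))}(y).$$

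By (2), $X(\tau\circ\rho)\geqslant0$. Hence $\Phi$ is bijective on each orbit of $X$. Its differential is $d\varphi_t\circ(I+X\otimes d(\tau\circ\rho))$ with $t=\tau(\rho(y))$, which is invertible. So $\Phi$ is a diffeomorphism, and scaling $\tau$ down to zero gives a compactly supported isotopy to the identity.

We claim that $\Phi_*G$ is good at each $x=\Phi(y)\in S_c$. Backward invariance gives $y\in S_c$, and (3) gives $\rho(y)\leqslant\delta_1$. If $\rho(y)\leqslant0$, then $\Phi$ agrees with the identity to all orders at $y$, and (A1) applies.

Otherwise $x\in R$. Let $f$ be $\theta$, or one of the $g_i$ with $g_i(x)=0$, and write $f^t=f\circ\varphi_t$. At $y$, with $t=\tau(\rho(y))\in[0,T]$,

$$D^2(f\circ\Phi)=D^2f^t+\dot\tau\big(\dot f^tD^2\rho+2\,d\dot f^t\,d\rho\big)+\big(\ddot\tau\dot f^t+\dot\tau^2\ddot f^t\big)d\rho^2 .$$

Here $\dot f^t(y)=(Xf)(x)\geqslant\alpha$. The quantities $D^2f^t$, $d\dot f^t$ and $\ddot f^t$ are bounded independently of $B$ and $\delta$. Choose $\eta$ with $\mu(\eta G)=\alpha^2/2$. Then $2\,d\dot f^t\,d\rho\geqslant-\eta G-C\,d\rho^2$ for a constant $C$. Fix $B$ so large that, by (4), the total coefficient of $d\rho^2$ is nonnegative. It follows that

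$$\mu\big(D^2(f\circ\Phi)\big)\geqslant\mu(D^2f^t)+\tfrac12\alpha^2\dot\tau. \tag{5}$$

By (A1), (1) and compactness, there is a $t_0>0$ such that $\mu(D^2f^t)>0$ whenever $t\leqslant t_0$ and $\delta$ is small enough. If $t\geqslant t_0$, then $\dot\tau\geqslant t_0/\delta$, and (5) is again positive for small $\delta$. Q.E.D.

### Step 2. A thin set containing the Fritz John points

LEMMA B. *Under the hypotheses of Lemma 1 there are $\Delta,\sigma_0>0$, an open set $U\subset N$, and a $C^1$ mapping $b$ from $U$ to a Euclidean space, with the following properties. Let $c_0\in(c_*-\Delta,c_*)\setminus\theta(F)$ and $c_1=c_*+\Delta$, and put*

$$s=|b|,\qquad\Sigma(\sigma)=\{x\in S\cap U\mid c_0\leqslant\theta\leqslant c_1,\ s\leqslant\sigma\},\qquad D=\Sigma(0).$$

(B1) *$\Sigma(\sigma_0)$ is compact, and $D$ contains all points of $F$ with $c_0\leqslant\theta\leqslant c_1$.*

(B2) *$s^2$ is of class $C^2$. For each metric $G$ there is a $C$ with $D^2(s^2)\geqslant2|db|^2-CsG$ on $\Sigma(\sigma_0)$.*

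(B3) *On $D$ we have $\dim\ker db\leqslant q$. If equality holds at a point where $\theta=c_0$, then $d\theta$ does not vanish identically on $\ker db$.*

(B4) *At each point of $\Sigma(\sigma_0)\setminus D$ there is a weakly ascending $\xi$ with $d\theta(\xi)>0$ and $ds(\xi)\geqslant0$.*

PROOF. By the regularity assumption, the multipliers are continuous on $F$, and so $I(x)$ is locally constant on $F$. The set $F\cap\{\theta=c_*\}$ therefore splits into finitely many disjoint compact pieces, each with a fixed active set. We work in disjoint neighborhoods of the pieces and let $U$ be the union of the sets constructed. If there are no pieces, take $U$ empty and $\Delta$ small.

*Coordinates.* Fix a piece $F_*$ with active set $I$. Near $F_*$ the other inequalities are inactive, and the equations $g_i=0$, $i\in I$, define a submanifold $Z$ of $N$. Let $y$ be a smooth retraction onto $Z$, and put $\psi=\theta|_Z$. By Taylor's formula, $\theta=\psi(y)-\sum_{i\in I}\tilde u_ig_i$, where the smooth functions $\tilde u_i$ equal the positive multipliers on $F_*$. With $z_i=-\tilde u_ig_i$, the pair $(y,z)$ gives product coordinates near $F_*$ in which

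$$\theta=\psi(y)+\sum_{i\in I}z_i,\qquad S=\{z\geqslant0\},\qquad F=\{z=0,\ \nabla\psi=0\}. \tag{6}$$

Gradients on $Z$ refer to the metric induced from $E^n$.

*Spectral subspaces.* Let $H$ be the Hessian of $\psi$, regarded as a self-adjoint operator. On $F_*$ it represents (1.4). For $0\leqslant r\leqslant\min(q,\dim Z)$, let $Z_r$ be the open set where the eigenvalues of $H$ satisfy

$$\lambda_r<\lambda_{r+1},\qquad\lambda_{r+1}>0.$$

Here $\lambda_0=-\infty$ and $\lambda_{\dim Z+1}=+\infty$. The sets $Z_r$ cover $F_*$, as one sees by taking $r=\nu(y)$.

On $Z_r$, let $\pi_r$ be the orthogonal projection onto the eigenspaces belonging to $\lambda_{r+1},\lambda_{r+2},\dots$. It is smooth. Put $a_r=\pi_r\nabla\psi$, regarded as a vector in $E^n$. Choose compact sets $K_r\subset Z_r$ and smooth functions $\omega_r$, equal to $-1$ off $K_r$, with $\max_r\omega_r>0$ on $F_*$. Choose $\delta>0$ with $\lambda_{r+1}\geqslant\delta$ on each $K_r$. Then fix constants

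$$B\geqslant\delta^{-1}\Big(2+\max_r\sup_{K_r}|H|\Big),\qquad B_1=1+(q+1)B,\qquad\Lambda>B_1\max_r\sup|d\omega_r|.$$

Let $V$ be a neighborhood of $F_*$ in $Z$ on which $\max_r\omega_r>0$ and $|\nabla\psi|\leqslant\eta$. Here $\eta<1/\Lambda$ is to be small in terms of the choices already made. On $V\cap K_r$,

$$da_r(\xi)=\pi_rH\xi+O(\eta|\xi|). \tag{7}$$

*The mapping.* Define on $V$

$$b_r=(\omega_r+\Lambda|a_r|)_+^3\,a_r,$$

with $b_r=0$ off $K_r$. Since $\Lambda\eta<1$, this formula gives zero near the boundary of $K_r$. Choose a smooth $\omega:V\to[-2,1]$ equal to $1$ near $F_*$ and to $-2$ outside a compact subset of $V$. Put

$$b_*=(\psi-c_*-\Delta\omega)_+^3,\qquad b=\big(z,\ b_*,\ (b_r)_r\big)$$

on $V\times\{|z|<z_0\}$, with $z_0$ small. The component $b_*$ confines the construction to $V$, in the manner of the isolating neighborhoods of Gromoll and Meyer [16].

The support of $d\omega$ contains no critical point of $\psi$ at level $c_*$. For small $\Delta$ we therefore have

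$$|\nabla\psi|\geqslant\Delta B_1|d\omega|\qquad\text{wherever }|\psi-c_*|\leqslant2\Delta. \tag{8}$$

For small $\Delta$, moreover, every point of $F$ with $|\theta-c_*|\leqslant\Delta$ lies in one of the sets $\{\omega=1,\ z=0\}$, and $b$ vanishes at it. Fix such a $\Delta$, and take $\sigma_0<\min(z_0,(\Delta/2)^3)$ with $m\sigma_0\leqslant\Delta/2$.

*Proof of* (B1). On $\Sigma(\sigma_0)$ we have $c_*-3\Delta/2\leqslant\psi\leqslant c_*+\Delta$. If $\omega=-2$ at such a point, then $b_*\geqslant(\Delta/2)^3>\sigma_0$, which is impossible. Thus $\Sigma(\sigma_0)$ is a closed subset of a compact part of $U$.

*Proof of* (B2). The mapping $(\omega,a)\mapsto(\omega+\Lambda|a|)_+^3a$ is $C^1$. Off $a=0$ it is $C^2$, with locally bounded second derivatives. Its squared norm is $C^2$ everywhere, with second differential $2\omega_+^6|da|^2$ at $a=0$. Hence $D^2|b_r|^2=2|db_r|^2+O(|b_r|)$. The other components of $b$ are $C^2$ and satisfy the same formula.

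*Proof of* (B3). At a point of $D$, choose $r$ with $\omega_r>0$. Then $a_r=0$ and $db_r=\omega_r^3\,da_r$. Because $a_r=\pi_ra_r$, the differential $da_r$ takes values in the range of $\pi_r$. By (7) it is injective on that range. So $\ker da_r$ is an $r$-dimensional complement to the range of $\pi_r$ in $T_yZ$, and it contains $\ker db$.

If $\dim\ker db=q$, the two kernels coincide. Since $a_r=0$, the form $d\psi$ vanishes on the range of $\pi_r$. If it also vanished on $\ker db$, the point would lie in $F$ by (6). This is impossible at the level $c_0$.

*Proof of* (B4). Let $J=\{r\mid b_r\neq0\}$ and $e_r=a_r/|a_r|$ for $r\in J$. Let $e=\nabla\psi/|\nabla\psi|$, with $e=0$ if $\nabla\psi=0$. Put

$$\xi_0=e+B\sum_{r\in J}e_r.$$

Then $|\xi_0|\leqslant B_1$ and $d\psi(\xi_0)\geqslant|\nabla\psi|$.

The projections $\pi_r$ are nested, they commute with $H$, and $H$ is positive on their ranges. Hence $\langle He_r,e_l\rangle\geqslant0$ for all $r,l\in J$, and $\langle He_r,e_r\rangle\geqslant\delta$. By (7), for $\eta$ small,

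$$d|a_r|(\xi_0)\geqslant B\delta-|H|-O(\eta B_1)\geqslant1,\qquad r\in J.$$

By the choice of $\Lambda$, the function $\omega_r+\Lambda|a_r|$ also increases along $\xi_0$. Thus $d|b_r|^2(\xi_0)\geqslant0$ for $r\in J$. For $r\notin J$ this differential is zero. By (8), $d(b_*^2)(\xi_0)\geqslant0$ as well.

Now take $\xi=\xi_0+\sum z_i\,\partial/\partial z_i$. Then $ds(\xi)\geqslant0$, and $dg_i(\xi)=0$ for the active constraints. Finally,

$$d\theta(\xi)\geqslant|\nabla\psi|+\sum z_i>0,$$

because the point is not in $F$. Q.E.D.

### Step 3. Improving the metric on the thin set

LEMMA C. *In the setting of Lemma B, if some attainable metric is good on $S_{c_0}$, then some attainable metric is good on $S_{c_0}\cup D$.*

PROOF. We push the metric forward by three flows in succession. Each fixes $D$ pointwise and has compact support in $U\cap\{\theta>c_0\}$. Thus the metric stays good on $S_{c_0}$, and only the Hessians at points of $D$ need to be followed.

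Choose smooth $\beta_r\geqslant0$ which are positive exactly where $\omega_r>0$, and put

$$P=|z|^2+\sum_r\beta_r|a_r|^2.$$

This smooth nonnegative function vanishes on $D$. By the proof of (B3) and by (2.3), $\mu(D^2P)>0$ on $D$.

If $Y$ is a compactly supported field in $U$, the flow $\Psi_t$ of $PY$ fixes each point of $D$ and has the identity as its differential there. Differentiating $f\circ\Psi_t$ with respect to $t$ gives, for every smooth $f$,

$$D^2(f\circ\Psi_t)=D^2f+t\,(Yf)\,D^2P\qquad\text{on }D. \tag{9}$$

Let $\zeta$ be a cutoff function, equal to $1$ near $F\cap D$, with compact support in $U\cap\{\theta>c_0\}$. The active constraints on $D$ are positive multiples of the functions $-z_i$.

First take $Y=-\zeta\sum\partial/\partial z_i$. For large $t$, formula (9) gives $\mu\big(D^2(-z_i\circ\Psi_t)\big)>0$ on $F\cap D$. For the new metric, the part of (2.5) concerning the constraints holds on $F\cap D$.

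Next let $\Psi_t$ be the flow of

$$\zeta\Big(\sum_r\beta_ra_r+\sum_i z_i^2\,\partial/\partial z_i\Big).$$

This field also vanishes on $D$. Near a point of $F\cap D$, the flow acts separately on $y$ and $z$, and it sends $z_i$ to $z_i/(1-tz_i)$. The constraints are therefore only multiplied by positive functions, and their part of (2.5) is retained.

The differential of the flow in $y$ at this point is $e^{tL}$, where $L=\sum\beta_r\pi_rH$. The operators $H$ and $L$ have common eigenvectors. The eigenvalues of $L$ are nonnegative, they are positive only where those of $H$ are, and at most $q$ of them vanish. Hence $e^{tL}He^{tL}\geqslant H+2tHL$. Since $d\psi=0$ at the point, (6) gives

$$D^2(\theta\circ\Psi_t)\geqslant D^2\theta+2t\big(\langle HL\,dy,dy\rangle+|dz|^2\big).$$

The form in parentheses is positive semidefinite, with kernel of dimension at most $q$. By (2.2), (2.3) and compactness, a large $t$ makes the metric good on $F\cap D$.

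The points of $D$ at which the metric is still not good form a compact set $D_1$. It misses $F$ and lies in $\{\theta>c_0\}$. By the alternative and a partition of unity, there is a field $Y$, with compact support in $U\cap\{\theta>c_0\}$, which is weakly ascending on $D$ and ascending on $D_1$. By (9), the flow of $PY$ decreases none of the Hessians in (2.5) on $D$. For large $t$ it makes the metric good on $D_1$. Q.E.D.

### Step 4. Joining the thin set to the sublevel set

Take $\Delta$ from Lemma B, and let $G$ be the metric of Lemma C. We construct a function $\rho$ to which Lemma A applies with $c=c_1$. Decrease $\sigma_0$ so that $G$ is good on $\Sigma(\sigma_0)$. Then $\mu(D^2\theta)$ has a positive lower bound on this set.

Where $s>0$, put $\Omega=|db|^2-ds^2$. This form is positive semidefinite, and (B2) gives

$$D^2s\geqslant\Omega/s-CG. \tag{10}$$

For $\kappa\geqslant0$, let $\ell_\kappa=(d\theta+\kappa\,ds)/(1+\kappa)$. We claim that there are $\alpha>0$ and $\sigma_1\in(0,\sigma_0]$ such that

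$$\mu(\Omega+\ell_\kappa^2)\geqslant\alpha\qquad\text{if }x\in\Sigma(\sigma_1)\setminus D\ \text{ and }\ \theta(x)-c_0\leqslant\kappa\sigma_1. \tag{11}$$

If not, take counterexamples with $\alpha$ and $\sigma_1$ tending to zero. Pass to a subsequence along which

$$x\to x_*\in D,\qquad b/|b|\to e,\qquad\kappa/(1+\kappa)\to t\in[0,1].$$

Write $\ell=\langle e,db\rangle$ at $x_*$. The limiting form is

$$Q=\big(|db|^2-\ell^2\big)+\big((1-t)\,d\theta+t\ell\big)^2 .$$

It is positive semidefinite with $\mu(Q)\leqslant0$, so $\dim\ker Q\geqslant q+1$. Both summands vanish on $\ker Q$. The first shows that $\ker Q\cap\ker\ell\subset\ker db$. By (B3), these two spaces are equal and have dimension $q$.

Thus $\ell$ is not zero on $\ker Q$, and the second summand forces $t<1$. So $\kappa$ stays bounded, and $\theta(x_*)=c_0$. The second summand now shows that $d\theta$ vanishes on $\ker db$, contrary to (B3). This proves (11).

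Let $\sigma\leqslant\sigma_1$, an integer $p\geqslant2$, and $\eta>0$ be given; they will be fixed below. For $\beta>0$, define a decreasing function $\kappa_0(s)>0$ by

$$\kappa_0^{\,p}(1+\kappa_0)^{1-p}=\beta/s.$$

Then

$$\kappa_0\geqslant\beta/s,\qquad -s\dot\kappa_0=\frac{\kappa_0(1+\kappa_0)}{p+\kappa_0}\leqslant\frac{\kappa_0(1+\kappa_0)}p .$$

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,\sigma/2]$ and to $0$ on $[\sigma,\infty)$. Choose $\beta$ so small that $\kappa_0\leqslant1$ and $|\dot\chi|\kappa_0\leqslant\eta$ on $[\sigma/2,\sigma]$. The function $\kappa=\chi\kappa_0$ is nonincreasing, and

$$-\dot\kappa\leqslant\eta+\frac{2\kappa(1+\kappa)}{ps}. \tag{12}$$

Put $\gamma(s)=\int_s^\infty\kappa$. Then $\gamma(s)\leqslant\kappa(s)\sigma$, and $\gamma(s)\to\infty$ as $s\to0$. Modify $\gamma$ on the interval where it exceeds $c_1-c_0+1$, keeping it above that value, so that it is constant near $0$. Define

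$$\rho=\theta-c_0-\zeta\,\gamma(s),$$

where now $\zeta\geqslant0$ is a cutoff function with compact support in $U$, equal to $1$ near $\Sigma(\sigma)$. This function is of class $C^2$ on $N$.

The part of $S_{c_1}$ where $\rho\leqslant0$ lies in $S_{c_0}\cup\Sigma(\sigma)$, so (A1) holds. A point of $F\cap S_{c_1}$ either has $\theta<c_0$ or lies in $D$. In both cases $\rho<0$, so (A2) holds.

To check (A3), let $x\in S_{c_1}$ have $\rho(x)=0$. If $x\notin\Sigma(\sigma)$, then $\rho=\theta-c_0$ near $x$. Since $x\in S_{c_0}\setminus F$, condition (A3) holds there.

If $x\in\Sigma(\sigma)$, then $s>0$ and $\theta-c_0=\gamma(s)\leqslant\kappa\sigma$, so (11) applies. Moreover,

$$d\rho=d\theta+\kappa\,ds,\qquad D^2\rho=D^2\theta+\kappa D^2s+\dot\kappa\,ds^2 .$$

The vector of (B4) satisfies $d\rho(\xi)>0$. In what follows, $C$ is independent of $\sigma$, $p$, $\eta$ and $\beta$. The covectors $ds$ and $d\theta$ are bounded and $\kappa\,ds=d\rho-d\theta$, so

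$$(1+\kappa)\,ds^2\leqslant2(1+\kappa^2)\,ds^2\leqslant CG+4\,d\rho^2 .$$

Combine this with (10), (12) and $\ell_\kappa^2\leqslant d\rho^2$. For $A=9\kappa/s$ we obtain

$$D^2\rho+A\,d\rho^2\ \geqslant\ \big(D^2\theta-C\eta G\big)+\frac\kappa s\Big(\Omega+\ell_\kappa^2-C\big(\sigma+\tfrac1p\big)G\Big).$$

Choose $\eta$ and $\sigma$ small and $p$ large. Then $\mu$ is positive on the first bracket by the lower bound for $\mu(D^2\theta)$, and on the second by (11). By (2.2), condition (A3) holds.

Lemma A now gives an attainable metric which is good on $S_{c_1}=S_{c_*+\Delta}$. This completes the proof of Lemma 1. Q.E.D.
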